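\documentclass{article}
\usepackage[a4paper,margin=0.9in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{assume}{Assumption}
\newtheorem{notation}{Notation}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Universal Local Approximation of Gaussian Whittle-Mat\'ern Fields\\ is Possible Exactly over Integral Affine Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mass-lumped finite elements and Discrete Exterior Calculus (DEC) model the whole family of fields
\[ (\kappa^2+\Delta)^{\alpha/2}u=\sigma\mathcal W \]
over a closed $m$-dimensional Riemannian manifold by powers of one local discrete Laplacian. We determine when a single such operator can describe exact point measurements of $u$ for every $\alpha$, either by matching their covariance up to constant factors or by giving a consistent maximum likelihood estimate of $\alpha$. Each is possible if and only if the manifold has an atlas with transitions in $GL_m(\Z)\ltimes\Z^m$. Thus every metric on the torus admits a universal local scheme, and no metric on the sphere does. For any local scheme we show that the estimate is asymptotically the smaller of the true $\alpha$ and an explicit \emph{ceiling}. For DEC on irregular well-centered meshes, the estimate of the smoothness $\nu=\alpha-m/2$ converges to $\min(\nu,2)$ from nodal values and to $\min(\nu,1)$ from simplicial means. Where no universal scheme exists, the best ceiling attainable with a stencil of radius $\rho$ mesh widths is of exact order $\rho$. We attain this order on every quasi-uniform set of sites.
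\end{abstract}

\section{Introduction}

Let $\Delta\ge0$ be the Laplace-Beltrami operator of a closed Riemannian manifold $\M$ of dimension $m$, and let $\mathcal W$ be white noise. The Whittle-Mat\'ern field solves
\begin{equation}\label{spde}
(\kappa^2+\Delta)^{\alpha/2}u=\sigma\mathcal W,\qquad \kappa,\sigma>0,\quad \nu:=\alpha-m/2>0 .
\end{equation}
Lindgren, Rue and Lindstr\"om \cite{LRL} replace $\Delta$ by a sparse matrix $L$. This gives a Gauss Markov random field for integer $\alpha$, and rational approximation extends the method to real $\alpha$ \cite{BK}. Convergence of the covariance is known for graph Laplacians \cite{SY} and, recently, for mass-lumped finite elements \cite{ABS}.

Nambirajan \cite{Nam} takes $L$ to be a DEC Laplacian (see also \cite{Gil}) and asks more of it. The discrete field should describe the \emph{exact measurements} of $u$, which are its nodal values or simplicial means. The approximation should also be \emph{universal}: one operator should serve all parameters, so that they can be estimated from the measurements. We decide when these demands can be met.

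\subsection{On Exact Measurements}
Convergence of the covariance does not settle the question. The covariance involves negative powers of $L$, while the likelihood involves positive ones. On an irregular mesh the DEC Laplacian of a smooth function has an error of order one \cite{ST}, oscillating at the mesh scale. Negative powers suppress this error and positive powers amplify it.

With the exact, dense likelihood, $\alpha$ is estimated consistently on closed manifolds \cite{KKM}. For the sparse model on a square grid, Guinness \cite{Gui} found errors by constant factors at the highest frequencies, and raised irregular sites and cell averages as further questions. Powers of discrete Laplacians have long been used to precondition kernel matrices at scattered sites \cite{DLR,Chen}. Bounded condition numbers are proved in \cite{SCA} for regular grids and for certain processes in one dimension. We know of no earlier result that identifies the limit of the smoothness estimate from the sparse likelihood on irregular meshes, or that relates universality to topology.

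\subsection{Contribution}
We consider all self-adjoint, elliptic discrete Laplacians with diagonal mass and exponentially decaying weights of either sign, on quasi-uniform sites.
\begin{enumerate}
\item We find the asymptotic value of the maximum likelihood estimate of $\alpha$ for every such operator (Theorem \ref{ceil}).
\item We classify the manifolds that carry a universal scheme (Theorem \ref{class}). The answer does not depend on the metric.
\item On all other manifolds we determine, up to a constant factor, the stencil radius needed for a given smoothness (Theorem \ref{price}).
\item For DEC we compute the ceilings on irregular meshes, and bound them on all uniformly well-centered, quasi-uniform meshes of the sphere (Theorem \ref{dec}).
\end{enumerate}

\subsection{Organization of Content}
The setting and main results are in \S\ref{s2}. In \S\ref{s3} we develop two tools and prove Theorem \ref{ceil}. The topological obstruction is derived in \S\ref{s4} and the matching schemes are built in \S\ref{s5}. DEC is treated in \S\ref{s6}. Borrowed techniques are credited in \S\ref{s8}.

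\section{An Abstract Approximation Scheme}\label{s2}

\begin{notation}
$\M$ is smooth, closed, connected and isometrically embedded in $\R^N$, with geodesic distance $d$. We write $\|f\|_s=\|(1+\Delta)^{s/2}f\|_{L^2}$. The set of monomials on $\R^N$ of degree at most $k$ is $\mathcal P_k$. The mesh width $h$ runs through a sequence tending to $0$. Statements hold for all small $h$, and constants in $\lesssim,\asymp$ do not depend on $h$. For $z\in\M$, let $\zeta_z(y)$ be the orthogonal projection of $(y-z)/h$ onto $T_z\M\cong\R^m$. On each ball $B(z,Ch)$ this is a chart that multiplies distances by $h^{-1}(1+O(h^2))$.
\end{notation}

\begin{defn}[Design]
A design gives, for each $h$, a set $X\subset\M$ of $n$ sites and a partition of $\M$ into cells with $B(x,qh)\subset V_x\subset\overline B(x,h)$, $x\in X$, where $q>0$ is fixed. The measurement $R$ is either \emph{pointwise}, $(Rf)_x=f(x)$, or the \emph{mean} of $f$ over $V_x$. We write $x\sim y$ if $d(x,y)\le3h$, and
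\[ \D(v)=h^{m-2}\sum_{x\sim y}|v_x-v_y|^2 .\]
\end{defn}
Thus $n\asymp h^{-m}$, and sites $x,y$ are joined by a chain of $O(1+d(x,y)/h)$ neighbours.

\begin{defn}[Local Scheme]
A local scheme is a design with masses $\mu_x$ and real weights $w_{xy}=w_{yx}$ that satisfy (\ref{loc}) below. Put
\[ \ip v{v'}=\sum_x\mu_xv_xv'_x,\qquad (Lv)_x=\frac1{\mu_x}\sum_yw_{xy}(v_x-v_y),\qquad E(v)=\ip{Lv}v,\qquad P=1+L, \]
and $\|v\|^2=\ip vv$. For a fixed $\gamma\ge1$ we require
\begin{equation}\label{loc}
\gamma^{-1}\le h^{-m}\mu_x\le\gamma,\qquad |w_{xy}|\le\gamma h^{m-2}e^{-d(x,y)/(\gamma h)},\qquad E(v)\ge\gamma^{-1}\D(v).
\end{equation}
The scheme has \emph{range} $\rho$ if $w_{xy}=0$ whenever $d(x,y)>\rho h$.
\end{defn}
It follows that $\|P\|\lesssim h^{-2}$. Lumped linear finite elements on quasi-uniform meshes are local schemes, as are the DEC Laplacians of \S\ref{s6}. We do not assume that $L$ approximates $\Delta$.

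The scheme models the measurements as a centered Gaussian vector with precision matrix
\begin{equation}\label{model}
\sigma^{-2}\operatorname{diag}(\mu)\,(\kappa^2+L)^{\alpha}.
\end{equation}
This is the family of \cite{Nam}, with the noise normalized by the masses as in \cite{LRL,Gil}. The data are $Y=Ru$, where $u$ is one solution of (\ref{spde}) with parameters $\alpha_0=\nu_0+m/2$, $\kappa_0$, $\sigma_0$. Let $\Sigma$ be the covariance operator of $Y$ with respect to $\ip\cdot\cdot$. Let $\hat\alpha=\hat\nu+m/2$ be obtained by maximizing the likelihood of (\ref{model}). Here $\alpha$ ranges over $[m/2,\bar\alpha]$, for any fixed $\bar\alpha\ge\alpha_0$, and $(\kappa,\sigma)$ ranges over any fixed compact subset of $(0,\infty)^2$.

\begin{defn}
A scheme is \emph{faithful} at $\alpha_0$ if $\ip{\Sigma^{-1}v}v\asymp\ip{P^{\alpha_0}v}v$ uniformly in $v$. It is \emph{consistent} at $\alpha_0$ if $\hat\alpha\to\alpha_0$ in probability. Its \emph{ceiling} of degree $k$ is
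\[ a_h(k)=\sup\{a\ge0:\ h^m\|P^{a/2}Rp\|^2\le1\text{ for all }p\in\mathcal P_k\}\in[0,\infty]. \]
\end{defn}
The ceiling is deterministic and nonincreasing in $k$.

\begin{thm}[Ceiling]\label{ceil}
For every local scheme, either measurement, and every integer $k\ge\nu_0$,
\[ \hat\alpha-\min\{\alpha_0,a_h(k)\}\to0\quad\text{in probability}. \]
A scheme that is faithful at $\alpha_0$ is consistent at $\alpha_0$.
\end{thm}
By monotonicity in $k$, an upper bound on a ceiling of any degree bounds $\hat\alpha$ asymptotically, whatever $\alpha_0$ is.

Call $\M$ \emph{integral affine} if it has a smooth atlas whose transition maps are locally of the form $\xi\mapsto A\xi+b$ with $A\in GL_m(\Z)$ and $b\in\Z^m$. Note that we require integer translations.

\begin{thm}[Universal Approximation]\label{class}
For pointwise measurement the following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item Some local scheme on $\M$ is faithful at every $\alpha_0>m/2$.
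\item Some local scheme on $\M$ is consistent at every $\alpha_0>m/2$.
\item $\M$ is integral affine.
\end{enumerate}
If they hold, the scheme can be chosen with finite range, nonnegative weights, and
\begin{equation}\label{cons}
\|LRf-R\Delta f\|=O(h^2)\quad\text{for every smooth }f .
\end{equation}
If they fail, there is $k=k(\M,q,\gamma)$ such that every local scheme with constants $q,\gamma$ has $\limsup a_h(k)\le k+m$.
\end{thm}

Tori are integral affine. So are the mapping tori of elements of $GL_{m-1}(\Z)$, many of which carry no flat metric. No manifold with finite fundamental group is integral affine, since the developing map would be a local diffeomorphism from a compact manifold to $\R^m$. The only integral affine closed surfaces are the torus and the Klein bottle, because a closed affine surface has Euler characteristic zero \cite{Ben}.

\begin{thm}[Range against Smoothness]\label{price}
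Let the measurement be pointwise.
\begin{enumerate}[label=(\alph*)]
\item If $\M$ is not integral affine, every local scheme of range $\rho\ge1$ has $\limsup a_h(k)\le k+m$ for some $k\le C(m,q)\rho$.
\item For every $\M$, every design and every odd $r\ge3$, there is a local scheme of range $500r$ that satisfies (\ref{cons}) and is faithful at every $\alpha_0\in(m/2,r+1]$.
\end{enumerate}
\end{thm}

\section{Tools for Exact Measurements}\label{s3}

\subsection{Exponential Weights}
\begin{lemma}\label{wt}
Let $\omega>0$ on $X$, and let $\log\omega$ be $\lambda$-Lipschitz with $\lambda\le1/(2\gamma h)$. Then
\[ \ip{Lv}{\omega^2v}\ge E(\omega v)-C\lambda^2\|\omega v\|^2. \]
\end{lemma}
\begin{proof}
We have $\ip{Lv}{\omega^2v}=E(\omega v)-\frac12\sum_{x,y}w_{xy}(\omega_x-\omega_y)^2v_xv_y$. Also $(\omega_x-\omega_y)^2\le\lambda^2d^2e^{\lambda d}\omega_x\omega_y$ with $d=d(x,y)$. Apply (\ref{loc}) and Schur's test.
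\end{proof}

\subsection{The Exact Precision}
For $v\in\R^X$ let $Iv=\sum v_x\theta_x$, where $\theta_x$ is a smooth bump at scale $h$, supported in $B(x,qh)$, with $(R\theta_x)_x=1$. Then $RIv=v$ and $\|Iv\|_s\lesssim h^{-s}\|v\|$ for $s\ge0$. Since $\Sigma=\sigma_0^2R(\kappa_0^2+\Delta)^{-\alpha_0}R^*$, the minimum norm formula gives
\begin{equation}\label{trace}
\ip{\Sigma^{-1}v}v\asymp\min\{\|g\|_{\alpha_0}^2:\ Rg=v\}\lesssim h^{-2\alpha_0}\|v\|^2 .
\end{equation}

Suppose $f$ has $\Delta$-spectrum in $[0,\lambda^2]$. The Sobolev inequality on balls of radius $\min(h,1/\lambda)$ gives, for fixed $C$ and $j$,
\begin{equation}\label{band}
h^m\sum_x\sup_{B(x,Ch)}|\nabla^jf|^2\lesssim(1+h\lambda)^m\|f\|_j^2 .
\end{equation}
Let $W$ be the space of functions with spectrum in $[0,\delta^2h^{-2}]$. For $f\in W$, (\ref{band}) shows that $\sum(Rf)_x1_{V_x}$ is within $O(\delta+h)\|f\|_0$ of $f$ in $L^2$. Fix $\delta$ so small that $\|Rf\|\asymp\|f\|_0$ on $W$. For $s\ge0$ define
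\[ |v|_s=\inf_{f\in W}\big(\|f\|_s+h^{-s}\|v-Rf\|\big). \]
Then $|v|_0\asymp\|v\|$, and $|v|_s\lesssim h^{t-s}|v|_t$ for $t\le s$.

\begin{lemma}\label{scale}
For $s>m/2$ we have $|v|_s\asymp\min\{\|g\|_s:Rg=v\}$. If $\|P^jv\|\asymp|v|_{2j}$ for some integer $j$, the scheme is faithful at every $\alpha_0\in(m/2,2j]$.
\end{lemma}
\begin{proof}
The choice $g=f+I(v-Rf)$ shows that the minimum is $\lesssim|v|_s$. Conversely, let $Rg=v$ and let $f$ be the projection of $g$ onto $W$. Splitting $g-f$ into dyadic frequency bands and using (\ref{band}),
\[ \|R(g-f)\|\lesssim\sum_{\lambda=2^i\delta/h}(h\lambda)^{m/2}\lambda^{-s}\|g\|_s\lesssim h^s\|g\|_s . \]
This proves the first claim.

Let $f_v\in W$ minimize $\|v-Rf\|$. For any $f\in W$ we have $\|f_v-f\|_s\lesssim h^{-s}\|v-Rf\|$, so
\[ |v|_s^2\asymp\|f_v\|_s^2+h^{-2s}\|v-Rf_v\|^2 . \]
The right side is a Hilbert scale on $W\oplus(RW)^\perp\cong\R^X$. Interpolation therefore gives $\|P^{s/2}v\|\asymp|v|_s$ for $0\le s\le2j$. Now use (\ref{trace}).
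\end{proof}

\subsection{The Ceiling}
\begin{proof}[Proof of Theorem \ref{ceil}]
Passing to subsequences, assume $a_h(k)\to a_*\in[0,\infty]$. We have $a_*\ge1+m/2$, because $E(Rp)\lesssim1$ and $\|P\|\lesssim h^{-2}$. Put
\[ a_0=\min(\alpha_0,a_*),\qquad Q(a)=h^m\|P^{a/2}Y\|^2 .\]

\emph{Step 1: the likelihood.} A maximal $th$-separated set of sites has $O(t^{-m}n)$ elements. If $v$ vanishes on it, then summing along chains gives $\|v\|^2\le C_th^2E(v)$. So all but $O(t^{-m}n)$ eigenvalues of $L$ are at least $C_t^{-1}h^{-2}$. As $t$ is arbitrary,
\[ n^{-1}\log\det(\kappa^2+L)=(2+o(1))\log(1/h). \]
Up to a term free of the parameters, $-2/n$ times the log-likelihood is therefore
\begin{equation}\label{lik}
\tilde Q-(2\alpha+o(1))\log(1/h),\qquad\tilde Q\asymp Q(\alpha),
\end{equation}
uniformly over the parameter set. The function $Q$ is nondecreasing. By (\ref{lik}) it suffices to show that $Q(a)$ is bounded in probability for $a<a_0$, and that $Q(b)/\log(1/h)\to\infty$ in probability for $b>a_0$.

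\emph{Step 2: $a<a_0$.} Choose $a'\in(a,a_0)$ and a noninteger $t$ with $\max(0,a'-m/2)<t<\nu_0$. Almost surely $u\in C^t$. Indeed, for $t<t'<\nu_0$ the field $(1+\Delta)^{t'/2}u$ has bounded variance, so it lies in every $L^p$, $p<\infty$, and Sobolev embedding applies. By homogeneity we may take $\|u\|_{C^t}\le1$.

For $1\le\lambda\le1/h$ let $Z$ be a maximal $\lambda^{-1}$-separated subset of $\M$. Put $\omega_z=e^{-c\lambda d(z,\cdot)}$, so that $\sum_{z\in Z}\omega_z^2\asymp1$. For $c$ small, Lemma \ref{wt} gives $\lambda^2\|\omega_zv\|\le2\|\omega_z(\lambda^2+L)v\|$. Fix an integer $j\ge a'/2$. The operator
\[ T=\big(L(\lambda^2+L)^{-1}\big)^j \]
then satisfies $\|\omega_zTv\|\le3^j\|\omega_zv\|$. By the spectral theorem, also $\|Tv\|\le\lambda^{-a'}\|P^{a'/2}v\|$.

Let $p_z$ be the Taylor polynomial of $u$ at $z$ in tangent coordinates. It has degree $\lfloor t\rfloor\le k$ and bounded coefficients as a polynomial on $\R^N$, and $|u-p_z|\lesssim d(z,\cdot)^t$. Hence $\|\omega_zR(u-p_z)\|^2\lesssim\lambda^{-m-2t}$, and
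\begin{align*}
\|TY\|^2&\lesssim\sum_z\|\omega_zTR(u-p_z)\|^2+\sum_z\|\omega_zTRp_z\|^2\\
&\lesssim\lambda^{-2t}+\sum_{p\in\mathcal P_k}\|TRp\|^2\lesssim\lambda^{-2t}+h^{-m}\lambda^{-2a'}.
\end{align*}
The last step uses $a'<a_h(k)$. Since $h^m\le\lambda^{-m}$, we get $h^m\|TY\|^2\lesssim\lambda^{-2a'}$. Summing over dyadic $\lambda\le1/h$,
\[ Q(a)\lesssim h^m\|Y\|^2+\sum_\lambda\lambda^{2a}h^m\|TY\|^2\lesssim1 .\]

\emph{Step 3: $b>a_0$.} We claim that $\mathbb EQ(b)=h^m\operatorname{tr}(P^b\Sigma)\gtrsim h^{-\eta}$ for some $\eta>0$.

If $b>\alpha_0$, use $\Sigma\gtrsim h^{2\alpha_0}$ from (\ref{trace}). By Step 1, half of the eigenvalues of $P$ are $\gtrsim h^{-2}$. Thus $\mathbb EQ(b)\gtrsim h^{2\alpha_0-2b}$.

If $b>a_*$, take $b'\in(a_*,b)$. Some $p\in\mathcal P_k$ has $F(b')>1$, where $F(a)=h^m\|P^{a/2}Rp\|^2$. The function $F$ is log-convex and $F(0)\lesssim h^m$, so $F(b)\gtrsim h^{-m(b/b'-1)}$. By (\ref{trace}), $\ip{\Sigma^{-1}Rp}{Rp}\lesssim1$, that is, $\Sigma\gtrsim Rp\otimes Rp$. Hence $\mathbb EQ(b)\gtrsim F(b)$, and the claim follows.

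Finally, $Q=Q(b)$ is a nonnegative combination of independent $\chi_1^2$ variables, so
\[ \mathbb P(Q\le\varepsilon\,\mathbb EQ)\le e\,\mathbb Ee^{-Q/(\varepsilon\mathbb EQ)}\le e(1+2/\varepsilon)^{-1/2}. \]
This proves the limit. If the scheme is faithful at $\alpha_0$, then (\ref{trace}) gives $\|P^{\alpha_0/2}Rp\|\lesssim1$. So $a_h(k)\ge\alpha_0$, and the scheme is consistent.
\end{proof}

\section{The Topological Obstruction}\label{s4}

We show that a high ceiling forces the sites to look like a lattice everywhere. Measurement is pointwise in this section and the next.

\subsection{Limit Schemes}
Choose a site $z_h$ for each $h$ and view the scheme in the chart $\zeta_{z_h}$, with masses $h^{-m}\mu$ and weights $h^{2-m}w$. Along a subsequence the sites, masses and weights converge locally. We call the result a \emph{limit scheme} and keep the letters $X,\mu,w,L,E,\D$ for it. The original operators are now written $L_h$.

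The set $X\subset\R^m$ contains $0$, is $2q$-separated, and meets every closed unit ball. The bounds (\ref{loc}) hold with $h=1$, for $v\in\ell^2(X)$, where now $x\sim y$ means $|x-y|<3$. This graph is connected. Lemma \ref{wt} holds for $v$ of polynomial growth and $\omega=e^{-|x|/r}$ with $r$ large. Call $v$ \emph{polyharmonic} if $L^jv=0$ for some $j$.

\begin{lemma}\label{poly}
If $a_h(k)\ge a>k+m$ along the subsequence, every polynomial $p$ of degree at most $k$ is polyharmonic in the limit scheme.
\end{lemma}
\begin{proof}
The function $p\circ\zeta_{z_h}$ is a combination of elements of $\mathcal P_k$ with coefficients $O(h^{-k})$. We have $\|v\|_\infty\lesssim h^{-m/2}\|v\|$ and $\|h^2L_h\|\lesssim1$. So for $2j\ge a$,
\[ \|(h^2L_h)^jR(p\circ\zeta_{z_h})\|_\infty\lesssim h^{-m/2}h^{a}h^{-k}h^{-m/2}\to0 . \]
The exponential decay of the weights lets us pass to the limit at each site.
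\end{proof}

\subsection{A Liouville Theorem}
The weights may be negative, so there is no maximum principle. We pass instead to a continuum equation.

\begin{lemma}\label{liou}
Suppose the coordinate functions are polyharmonic in a limit scheme. Then every bounded polyharmonic function is constant.
\end{lemma}
\begin{proof}
Write $\varphi_r(x)=\varphi(x/r)$ for $\varphi\in C_c^\infty(\R^m)$. If $v$ is bounded and $Lv$ is a constant $c$, then $c\ip1{\varphi_r}=\ip v{L\varphi_r}=O(r^{m-1})$, so $c=0$. By induction on $j$ it suffices to treat $Lv=0$.

\emph{Step 1: the drift is small.} Let $\xi$ be a coordinate function and $\omega=e^{-|x|/r}$. Give $\operatorname{span}\{L^i\xi\}$ the norm $\|\omega\,\cdot\|$. On this space $L$ is nilpotent, so it is strictly triangular in some orthonormal basis. Its symmetric part has trace zero, and is $\ge-Cr^{-2}$ by Lemma \ref{wt}. That part is therefore $O(r^{-2})$, and it determines the entries of $L$. Hence $\|\omega L\xi\|\lesssim r^{-2}\|\omega\xi\|$. For $b_x=\mu_x^{-1}\sum_yw_{xy}(x-y)$ this gives
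\begin{equation}\label{drift}
\sum_{|x|\le r}|b_x|^2\lesssim r^{m-2}.
\end{equation}

\emph{Step 2: rescaling.} Suppose $v$ is bounded and nonconstant, with $Lv=0$. Extend it as a constant on each Voronoi cell. Let $o(r)$ be its root mean square deviation from its mean on the ball $B_r$. This is bounded, and positive for large $r$. Choose $r_i\ge i$ with $o(r_i)\ge\frac12\sup_{r\ge i}o(r)$. Put
\[ v_i=(v-\operatorname{mean}_{B_{r_i}}v)/o(r_i),\qquad U_i=v_i(r_i\,\cdot).\]
The deviation of $U_i$ is $1$ on $B_1$ and at most $2$ on $B_t$ for $t\ge1$. So the mean of $U_i^2$ on $B_t$ is $O((1+\log t)^2)$. Lemma \ref{wt} with $r=r_i$ gives $\D(\omega v_i)\lesssim r_i^{m-2}$. Splitting a translation into short steps, we obtain
\[ \|U_i(\cdot+\tau)-U_i\|_{L^2(B_t)}\le C_t(|\tau|+1/r_i),\qquad|\tau|\le1 .\]
By the Kolmogorov-Riesz theorem, a subsequence converges in $L^2_{\rm loc}$ to some $U\in H^1_{\rm loc}$ with the same deviation bounds.

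\emph{Step 3: the limit equation.} Put $A_x=\frac12\sum_yw_{xy}(y-x)\otimes(y-x)$. Along a further subsequence, $r_i^{-m}\sum_xA_x\delta_{x/r_i}$ converges weakly to a bounded symmetric matrix field $A$. By Taylor's formula,
\begin{equation}\label{form}
r_i^{2-m}\ip{L\varphi_{r_i}}{\psi_{r_i}}\to\int A\nabla\varphi\cdot\nabla\psi\qquad(\varphi,\psi\in C_c^\infty).
\end{equation}
Since $X$ meets every closed unit ball, $\sum_{y\sim x}((y-x)\cdot\eta)^2\gtrsim|\eta|^2$ for all $\eta$. So (\ref{loc}) gives $\int A\nabla\varphi\cdot\nabla\varphi\ge c\int|\nabla\varphi|^2$. Testing with rapidly oscillating $\varphi$ yields $A\ge c$ almost everywhere.

Let $g_i$ equal $r_i^2\mu_x(L\varphi_{r_i})_x/|V_x|$ on $V_x/r_i$, where $V_x$ is the Voronoi cell. Taylor's formula gives $|g_i|\lesssim1+r_i|b_x|$ there. Outside a unit neighbourhood of $\operatorname{supp}\varphi$ we have $|g_i|\lesssim r_i^2e^{-cr_i\operatorname{dist}(\cdot,\operatorname{supp}\varphi)}$. By (\ref{drift}), the $g_i$ are bounded in $L^2$. By (\ref{form}), they converge weakly to $-\operatorname{div}(A\nabla\varphi)$. Also $\int g_iU_i=r_i^{2-m}\ip{\varphi_{r_i}}{Lv_i}=0$. Hence $\int A\nabla\varphi\cdot\nabla U=0$ for all $\varphi$.

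The De Giorgi-Nash estimate \cite[Theorems 8.17 and 8.22]{GT} bounds the oscillation of such a solution on $B_1$ by $Ct^{-\theta}$ times its deviation on $B_t$, for large $t$ and some $\theta>0$. Letting $t\to\infty$, we find that $U$ is constant on $B_1$. But its deviation there is $1$.
\end{proof}

\subsection{From Moments to Lattices}
The \emph{stencil} at $x$ is the signed measure $\tau_x=\mu_x^{-1}\sum_{y\ne x}w_{xy}\delta_{y-x}$. Its moments $M_\beta(x)=\int\xi^\beta\,d\tau_x$ are bounded in $x$.

\begin{lemma}\label{mom}
Suppose all polynomials of degree at most $k$ are polyharmonic in a limit scheme, where $1\le k\le\infty$.
\begin{enumerate}[label=(\alph*)]
\item $M_\beta$ is constant for $1\le|\beta|\le k$, and it is zero if $|\beta|$ is also odd.
\item If $k=\infty$, or if the range is $\rho\ge1$ and $k\ge C(m,q)\rho$, then $X$ is a lattice.
\end{enumerate}
\end{lemma}
\begin{proof}
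(a) Induct on $|\beta|$. By the binomial theorem and the inductive hypothesis, $L\xi^\beta+M_\beta$ is a polynomial of degree less than $|\beta|$. So $M_\beta$ is polyharmonic, and it is constant by Lemma \ref{liou}. For odd $|\beta|$, symmetry of the weights gives
\[ M_\beta\ip1{\varphi_r}=\tfrac12\sum_{x,y}w_{xy}(y-x)^\beta(\varphi_r(x)-\varphi_r(y))=O(r^{m-1}), \]
so $M_\beta=0$.

(b) We first show that $\tau_x=\tau_{x'}$ for all $x,x'$. If $k=\infty$, the Fourier transform of $\tau_x-\tau_{x'}$ is real analytic, and all its derivatives of positive order vanish at $0$. It is therefore constant. The measure has no atom at $0$, so it is zero.

Now let the range be $\rho$. Let $S$ be a $2q$-separated subset of $\overline B_\rho$, and let $e\in\overline B_\rho$. We claim that some polynomial of degree $O(\rho)$ vanishes on $S\setminus\{e\}$ but not at $e$. At most one point of $S$ is closer than $q$ to $e$. If it differs from $e$, an affine factor deals with it. The other points of $S$, together with $e$, form a $q$-separated set $S'$. For the Chebyshev polynomial $T_l$ of odd degree $l$, put
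\[ K(\xi)=\Big(\frac{T_l(|\xi|/2\rho)}{l|\xi|/2\rho}\Big)^{2m}. \]
This is a polynomial in $\xi$ of degree at most $2ml$, with $K(0)=1$ and $|K(\xi)|\le(2\rho/(l|\xi|))^{2m}$ for $|\xi|\le2\rho$. For $l\ge C_m\rho/q$ the matrix $(K(y-y'))_{y,y'\in S'}$ is strictly diagonally dominant. So translates of $K$ interpolate arbitrary data on $S'$, which proves the claim. For $e\ne0$, multiply the polynomials obtained from $(X-x)\cap\overline B_\rho$ and $(X-x')\cap\overline B_\rho$. The product vanishes at $0$, so by (a) it has integral zero against $\tau_x-\tau_{x'}$. Thus $\tau_x(\{e\})=\tau_{x'}(\{e\})$.

The common stencil has symmetric support, because $w_{xy}=w_{yx}$. So $X$ is invariant under the group $\Lambda$ generated by this support, and $w_{xy}=0$ unless $x-y\in\Lambda$. In particular $\Lambda\subset X$.

Suppose $\Lambda\ne X$. By connectedness, some point of $\Lambda$ has a neighbour outside $\Lambda$. By invariance, every point of $\Lambda$ does. Then $v=1_\Lambda e^{-|x|/r}$ has $\D(v)\ge\sum v_x^2$ but $E(v)\lesssim r^{-2}\sum v_x^2$. For large $r$ this contradicts (\ref{loc}). So $X=\Lambda$, a discrete subgroup that meets every closed unit ball.
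\end{proof}

\subsection{From Lattices to an Atlas}
\begin{lemma}\label{glue}
If the sites of every limit of a local scheme form a lattice, then $\M$ is integral affine.
\end{lemma}
\begin{proof}
The $2q$-separated lattices that meet every closed unit ball form a compact family. Fix a nonzero smooth radial $\chi\ge0$ supported in the unit ball. For $\Lambda$ in the family put
\[ F_\Lambda(\xi)=\sum_{e\in\Lambda}\chi\Big(\frac{e-\xi}r\Big)e\Big/\sum_{e\in\Lambda}\chi\Big(\frac{e-\xi}r\Big). \]
The function $\eta\chi(\eta)$ and its first derivatives have integral zero. Comparing Riemann sums with integrals gives $\nabla F_\Lambda=\mathrm{Id}+O(1/r)$, uniformly in $\xi$ and $\Lambda$. Fix $r\ge4$ so that this error is at most $1/4$ and each $\Lambda$ has a basis in $B_r$.

By the hypothesis and compactness, each site $x$ has a lattice $\Lambda_x\subset T_x\M$ in the family with the following property. For every site $y\in B(x,10rh)$, the point $\zeta_x(y)$ is within $o(1)$ of a point $\phi_x(y)\in\Lambda_x$, and each point of $\Lambda_x\cap B_{9r}$ occurs exactly once. The $o(1)$ is uniform in $x$.

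Let $d(x,x')\le4h$. Near $x$ we have $\zeta_{x'}=O\circ\zeta_x+o(1)$ for an affine isometry $O$. Consider the $m+1$ sites $y$ at which $\phi_x$ is zero or a basis vector. Let $T$ be the affine map with $T\phi_x(y)=\phi_{x'}(y)$ at these sites. Then $T\Lambda_x\subset\Lambda_{x'}$, and $T=O+o(1)$ on bounded sets. For any site $y\in B(x,5rh)$, the points $T\phi_x(y)$ and $\phi_{x'}(y)$ lie in $\Lambda_{x'}$ at distance $o(1)$, so they coincide. Exchanging $x$ and $x'$ produces the inverse of $T$. Hence $T\Lambda_x=\Lambda_{x'}$.

Let $\theta_y$ be the smooth partition of unity on $\M$ with $\theta_y(z)$ proportional to the value of $\chi$ at radius $|y-z|/(rh)$. On $B(x,2h)$ define
\[ \Phi_x(z)=\sum_y\theta_y(z)\phi_x(y). \]
Then $\Phi_x\circ\zeta_x^{-1}-F_{\Lambda_x}\to0$ in $C^1$, uniformly in $x$. So for small $h$ the $\Phi_x$ are smooth charts that cover $\M$. Affine maps commute with averages, so $\Phi_{x'}=T\circ\Phi_x$ on overlaps. Identifying each $\Lambda_x$ with $\Z^m$ gives the required atlas.
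\end{proof}

\begin{proof}[Proof of the necessity statements in Theorems \ref{class} and \ref{price}]
Theorem \ref{ceil} gives (i)$\Rightarrow$(ii). It also shows that (ii) forces $a_h(k)\to\infty$ for every $k$. Lemmas \ref{poly}, \ref{mom} and \ref{glue} then give (iii).

For the last assertion of Theorem \ref{class}, suppose no such $k$ exists. Then there are $h_k\downarrow0$ and schemes with constants $q,\gamma$ such that $a_{h_k}(k)>k+m$. Their members at the widths $h_k$ form one local scheme, whose ceilings of every degree tend to infinity. So (iii) holds.

For Theorem \ref{price}(a), take $k$ from Lemma \ref{mom}(b). If $\limsup a_h(k)>k+m$, the same three lemmas apply along a subsequence and show that $\M$ is integral affine.
\end{proof}

\section{Universal Approximation Schemes}\label{s5}

\subsection{Integral Affine Manifolds}
\begin{proof}[Proof of (iii)$\Rightarrow$(i) in Theorem \ref{class}]
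Let $1/\varepsilon$ be an integer. The points with coordinates in $\varepsilon\Z^m$ form a well-defined set $X$. With its Voronoi cells it is a design, for $h=C\varepsilon$.

Let $g$ be the metric and $\varrho=\sqrt{\det g}$ in the affine charts. The density $\varrho$ is a global function. Every positive definite matrix is interior to the cone generated by the matrices $e\otimes e$, $e\in\Z^m$. So near each point, $\varrho g^{-1}$ is a combination of finitely many of them, including those of the coordinate vectors, with smooth positive coefficients. Multiplying by a finite partition of unity $\chi_i$ gives $\chi_i\varrho g^{-1}=\sum_ec_{i,e}\,e\otimes e$ in the $i$th chart. Put
\[ \nabla_ev(x)=\frac{v(x+\varepsilon e)-v(x)}\varepsilon,\qquad\mu_x=\varepsilon^m\varrho(x),\qquad E(v)=\varepsilon^m\sum_{i,e,x}c_{i,e}\big(x+\tfrac\varepsilon2e\big)(\nabla_ev(x))^2 . \]
This is a local scheme of finite range with nonnegative weights. Taylor's formula gives (\ref{cons}).

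Let $[v]_s=\sum_i\sum_{|\beta|\le s}\|\nabla^\beta(\chi_iv)\|$, using coordinate differences. Say that an operator has order $s$ if it is a finite sum of products of a bounded lattice shift, at most $s$ differences, and a uniformly smooth coefficient supported in a chart. Each $\nabla_e$ is a sum of shifted coordinate differences, so this notion does not depend on the charts. By the discrete Leibniz rule, orders add under composition, and a commutator has order one less than the sum.

The operator $P$ has order $2$, so $[Pv]_s\lesssim[v]_{s+2}$. For $T=\nabla^\beta\chi_i$ with $|\beta|=s+1$, ellipticity and one summation by parts give
\[ [Tv]_1^2\lesssim\ip{TPv}{Tv}+\ip{(PT-TP)v}{Tv}\lesssim\big([Pv]_s+[v]_{s+1}\big)[Tv]_1 . \]
Starting from $[v]_1\lesssim\|Pv\|$, induction yields $[v]_{s+2}\asymp[Pv]_s$. Hence $\|P^jv\|\asymp[v]_{2j}$.

By (\ref{band}), $[Rf]_s\lesssim\|f\|_s$ for $f\in W$. Also $[v]_s\lesssim h^{-s}\|v\|$. Thus $[v]_s\lesssim|v|_s$. Conversely, interpolate $\chi_iv$ in its chart by the function with Fourier support in $[-\pi/\varepsilon,\pi/\varepsilon]^m$. Multiply by a cutoff equal to $1$ on $\operatorname{supp}\chi_i$, and sum over $i$. The result $f$ has $Rf=v$, and $\|f\|_s\lesssim[v]_s$ by Plancherel's theorem. Lemma \ref{scale} gives $|v|_s\asymp[v]_s$ for integers $s>m/2$, and then faithfulness at every $\alpha_0$.
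\end{proof}

\subsection{Arbitrary Manifolds and Sites}
\begin{proof}[Proof of Theorem \ref{price}(b)]
Constants may depend on $r$. The index $s$ is an integer with $0\le s\le r+1$.

\emph{Step 1: masses.} Take a maximal $Kh$-separated set of sites, with $K$ large, and assign each site to a nearest member $z$. The cells of the sites assigned to $z$ form a patch $\Omega$, with
\[ B(z,(K/2-1)h)\subset\Omega\subset\overline B(z,(K+1)h). \]
Consider polynomials $p$ of degree at most $2r$ in $\zeta_z$, and take suprema over the larger ball. With constants independent of large $K$, and with sums over the sites of $\Omega$,
\[ \Big|\int_\Omega p-\sum|V_x|p(x)\Big|\le CK^{-1}|\Omega|\sup|p|,\qquad\sum|V_x|p(x)^2\ge c|\Omega|\sup|p|^2 . \]
Both follow by scaling and the equivalence of norms on polynomials. So the functional on the left is represented, in the inner product $\sum|V_x|p(x)p'(x)$, by a polynomial $\pi$ with $\sup|\pi|\le C/(cK)$. Fix $K$ so that this is at most $1/2$, and put $\mu_x=|V_x|(1+\pi(x))\asymp h^m$. On each patch these masses integrate polynomials of degree $2r$ exactly.

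On a patch, $R$ is now an isometry on polynomials of degree at most $r$. Extend its inverse to an isometry from all functions on the sites of $\Omega$ into $L^2(\Omega)$. The direct sum is an isometry $J:\R^X\to L^2(\M)$ with $J1=1$. Taylor's formula and (\ref{band}) give
\begin{equation}\label{JR}
\|JRf-f\|_0\lesssim h^s\|f\|_s\qquad(f\in W).
\end{equation}

\emph{Step 2: a first operator.} Put
\[ \Delta_h=\frac6{h^2}\Big(1-\frac{\sin(h\sqrt\Delta)}{h\sqrt\Delta}\Big),\qquad L_0=J^*\Delta_hJ,\qquad P_0=1+L_0 . \]
Waves propagate at unit speed \cite{CGT}, so the kernel of $\Delta_h$ is supported in $\{d\le h\}$. Thus $L_0$ has finite range, $L_01=0$, and its weights are $O(h^{m-2})$. The operator $\Delta_h$ is comparable to $\min(\Delta,h^{-2})$.

To check ellipticity, write $Jv=g_0+g_1$ with $g_0\in W$ and $g_1\perp W$. Then $\ip{L_0v}v\asymp\|\nabla g_0\|_0^2+h^{-2}\|g_1\|_0^2$. For $x\sim y$, take a ball $B$ of radius $O(h)$ containing their patches, and let $c$ be the mean of $g_0$ on $B$. By Poincar\'e's inequality,
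\[ h^m|v_x-v_y|^2\lesssim\|Jv-c\|_{L^2(B)}^2\lesssim h^2\|\nabla g_0\|^2_{L^2(B)}+\|g_1\|^2_{L^2(B)} . \]
Summing gives (\ref{loc}).

Let $A=1+\Delta_h$ and
\[ \|g\|_{(s)}=\|A^{s/2}g\|_0\asymp\inf_{f\in W}\big(\|f\|_s+h^{-s}\|g-f\|_0\big). \]
By (\ref{JR}), $|v|_s\asymp\|Jv\|_{(s)}$, and the projection $\Pi=JJ^*$ satisfies
\begin{equation}\label{Pi}
\|g-\Pi g\|_{(t)}\lesssim h^{s-t}\|g\|_{(s)}\qquad(t\ge0).
\end{equation}
Let $s\ge2$. Since $JP_0v=\Pi AJv$, (\ref{Pi}) gives $|P_0v|_{s-2}\lesssim|v|_s$. For the converse put $U=A^{-1}JP_0v$. Then $J^*A(U-Jv)=0$, so $Jv$ is the best approximation to $U$ from the range of $J$ in $\|\cdot\|_{(1)}$. Hence
\[ \|U-Jv\|_{(s)}\lesssim h^{1-s}\|U-\Pi U\|_{(1)}\lesssim\|U\|_{(s)}\asymp|P_0v|_{s-2}. \]
We have shown
\begin{equation}\label{shift}
|P_0v|_{s-2}\asymp|v|_s\qquad(2\le s\le r+1).
\end{equation}

\emph{Step 3: fitting on small balls.} The range of $L_0$ depends on $K$. To shorten it we need the following fact: a polynomial $p$ of degree at most $r$ is controlled by its values at the sites in a chart ball $B_\rho$ with $\rho=200r$.

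Put $\tilde p=p\,(1-|\xi|^2/\rho^2)^{10r}$. Chebyshev's growth bound gives $\sup_{B_\rho}|p|\le8^r\sup_{B_{\rho/4}}|p|$. Since $(15/16)^{10}>8(3/4)^{10}$, the maximum $H$ of $|\tilde p|$ on $B_\rho$ is attained in $B_{\rho/2}$. Bernstein's inequality gives $|\nabla\tilde p|\le84rH/\rho<H/2$ on $B_{3\rho/4}$. Some site lies within distance $1$ of the maximum point, and there $|p|\ge H/2$. This proves the fact.

\emph{Step 4: shortening the range.} Write $\ip{L_0v}v=\sum k_{xy}v_xv_y$. For each pair with $k_{xy}\ne0$, choose a chain $x=x_0\sim\dots\sim x_l=y$ of bounded length. In the chart $\zeta_x$, let $p_i$ be the least squares fit of degree $r$ to $v$ on the ball of radius $200r$ about $x_i$, shifted by a constant so that $p_i(x_i)=v_{x_i}$. Put
\[ \xi_i=p_i(x)-p_{i-1}(x),\qquad\eta_i=p_i(y)-p_{i-1}(y).\]
By Step 3 these are uniformly bounded local functionals of $v$ that vanish on polynomials of degree $r$. Telescoping gives
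\begin{equation}\label{tele}
v_xv_y+\sum_{1\le j\le i\le l}\xi_j\eta_i=p_0(x)p_0(y)+\sum_{i=1}^lp_i(x)\eta_i .
\end{equation}
Define a self-adjoint operator $G\ge0$ by
\[ \ip{Gv}v=\sum_{x,y}\Big(k_{xy}\sum_{j\le i}\xi_j\eta_i+l\,|k_{xy}|\sum_i(\xi_i^2+\eta_i^2)\Big), \]
and put $L=L_0+G$. By (\ref{tele}), each term of $\ip{Lv}v$ involves at most two adjacent fitting balls. So $L$ has range $500r$. As $G\ge0$ and $G1=0$, it is a local scheme. Taylor's formula and (\ref{band}) give
\begin{equation}\label{G}
\|G^{1/2}v\|\lesssim h^{s-1}|v|_s .
\end{equation}

Let $s\ge2$. By (\ref{G}), $|Gv|_{s-2}\lesssim h^{2-s}\|Gv\|\lesssim|v|_s$, so $|Pv|_{s-2}\lesssim|v|_s$. For the converse put $v_0=P_0^{-1}Pv$. Then $P(v-v_0)=-Gv_0$, which implies $\|P^{1/2}(v-v_0)\|\le\|G^{1/2}v_0\|$. By (\ref{G}) and (\ref{shift}),
\[ |v-v_0|_s\lesssim h^{1-s}\|P^{1/2}(v-v_0)\|\lesssim|v_0|_s\asymp|Pv|_{s-2}. \]
So (\ref{shift}) holds for $P$ too. Iterating gives $\|P^{(r+1)/2}v\|\asymp|v|_{r+1}$, and Lemma \ref{scale} gives faithfulness.

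Finally, for smooth $f$,
\[ LRf-R\Delta f=J^*\big(\Delta_h(JRf-f)+(\Delta_h-\Delta)f+(\Delta f-JR\Delta f)\big)+GRf . \]
Each term is $O(h^2)$, because $r\ge3$. This is (\ref{cons}).
\end{proof}

\section{Results for Well-Centered Triangulations}\label{s6}

\begin{assume}\label{mesh}
Let $m\ge2$. The simplicial complexes $M_h\subset\R^N$ have their vertices on $\M$, and nearest point projection maps them homeomorphically onto $\M$. All $m$-simplices have diameter and inradius $\asymp h$. The barycentric coordinates of the circumcenter of each face are bounded below by a positive constant.
\end{assume}

Let $*$ denote the circumcentric dual. The two schemes of \cite{Nam} are as follows.
\begin{itemize}
\item The \emph{primal} scheme measures values at the vertices. It has $\mu_x=|{*x}|$ and weight $|{*e}|/|e|$ on each edge $e$.
\item The \emph{dual} scheme measures means over the projected $m$-simplices $T$, with sites at the projected circumcenters. It has $\mu_T=|T|$ and weight $|F|/|{*F}|$ across each facet $F$.
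\end{itemize}
After scaling $h$ by a constant, both are local schemes of finite range. Let $b_T$ and $c_T$ be the barycenter and circumcenter of $T$, and put
\[ S_x=\frac1{\mu_x}\sum_yw_{xy}(y-x)\otimes(y-x),\qquad o_T=\frac{b_T-c_T}h . \]
Call the primal scheme \emph{irregular} if $h^2\D(S)\gtrsim1$, and the dual scheme irregular if $h^2\D(o)\gtrsim1$. These conditions say that the mean square jump in local shape between neighbours stays away from zero.

\begin{thm}[DEC]\label{dec}
Under Assumption \ref{mesh}, with limits in probability:
\begin{enumerate}[label=(\alph*)]
\item An irregular primal scheme has $\hat\nu\to\min(\nu_0,2)$ and is faithful at no $\alpha_0>2$.
\item An irregular dual scheme has $\hat\nu\to\min(\nu_0,1)$ and is faithful at no $\alpha_0$.
\item Move the vertices independently and uniformly in geodesic balls of radius $\varepsilon h$, with $\varepsilon>0$ small and fixed. Then both irregularity bounds hold with probability tending to one.
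\item For any such meshes of the $2$-sphere, with any metric, $\hat\nu\le6+o(1)$ for the primal scheme and $\hat\nu\le2+o(1)$ for the dual scheme.
\end{enumerate}
\end{thm}

\begin{proof}
We start with a criterion. Let $s\in\{1,2\}$. Suppose $\|P^{s/2}Rp\|\lesssim1$ for every monomial, and that for each $h$ some $p\in\mathcal P_s$ has $\|P^{(s+1)/2}Rp\|\gtrsim1/h$. The function $F(a)=\|(h^2P)^{a/2}Rp\|$ is log-convex, and $F(a')\lesssim F(a)$ for $a'\ge a$. So for each $a\ge s$ we have $F(a)\lesssim h^s$ for all monomials, and $F(a)\asymp h^s$ for the chosen one. Hence $a_h(k)\to s+m/2$ for $k\ge s$, and Theorem \ref{ceil} gives $\hat\nu\to\min(\nu_0,s)$. By (\ref{trace}), the scheme is not faithful at any $\alpha_0>s$.

(a) In a flat star, $\sum_yw_{xy}(y-x)=0$ by the divergence theorem on $*x$. Projecting a star onto $T_x\M$ moves its vertices by $O(h^2)$ and changes its weights by factors $1+O(h^2)$. So $\sum_yw_{xy}(y-x)=O(h^m)$, and $LRp$ is uniformly bounded for each monomial $p$. In ambient coordinates,
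\[ S^{ij}=x^iLx^j+x^jLx^i-L(x^ix^j). \]
Thus $\D(S)\lesssim1+\max_{p\in\mathcal P_2}\|P^{3/2}Rp\|^2$. The criterion applies with $s=2$.

(b) If $T$ and $T'$ share a facet $F$, then $c_{T'}-c_T=|{*F}|n_F+O(h^2)$, where $n_F$ is the outward conormal of $T$. Since $\sum_F|F|n_F=0$, we get $Lc=O(1)$. The mean of the position vector $x$ over the cell of $T$ is $b_T+O(h^2)$, so $LRx=hLo+O(1)$. Now $\|Lo\|\gtrsim E(o)\gtrsim h^{-2}$, because $o$ is bounded. The criterion applies with $s=1$, and $\alpha_0>m/2\ge1$.

(c) Up to $O(h)$, the quantities $S_x$ and $o_T$ are analytic functions of the rescaled, projected vertices of a star or simplex. We check that neither function is constant. The second is homogeneous of degree one and not identically zero.

For the first, write the dual cell of a flat star as $\{\xi:n_i\cdot\xi\le t_i\}$, where the edges are $2t_in_i$ with $|n_i|=1$. This is a simple polytope, so its volume $V(t)$ is locally a polynomial, and
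\[ V\,S=2\sum_it_i\,\partial_iV\;n_i\otimes n_i .\]
If $S$ were constant, every monomial $t^\beta$ of $V$ would satisfy $2\sum\beta_in_i\otimes n_i=S$. For each $m$-simplex of the star, the product of the $t_i$ over its edges at $x$ occurs in $V$, with coefficient $1/|\det(n_i)|$. Comparing two adjacent simplices gives $n_j=-n_i$ for their unshared edges. This is impossible, since both make acute angles with a shared edge.

By compactness of the set of shapes, the variances of $S_x$ and $o_T$ are bounded below. Values at sites more than $Ch$ apart are independent. Summing along chains shows that $h^2\D(S)$ and $h^2\D(o)$ have expectations $\gtrsim1$. Their variances are $O(1/n)$, by the same independence. Chebyshev's inequality concludes.

(d) By Euler's formula and acuteness, each mesh has a vertex of degree $5$. Suppose the primal scheme has $\limsup a_h(5)>7$. Take a limit scheme at such vertices, along a subsequence that realizes the upper limit. Lemmas \ref{poly} and \ref{mom}(a) give
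\[ \sum_{i=1}^5w_i(e_i\cdot\eta)^5=0\qquad\text{for all }\eta\in\R^2, \]
where $w_i>0$ and the edges $e_i$ have distinct directions. Since five is odd, some line through $0$ contains exactly one $e_i$. But the fifth powers of at most six pairwise nonproportional linear forms are linearly independent, by Vandermonde's determinant. This is a contradiction, so $\hat\alpha\le7+o(1)$.

Suppose the dual scheme has $\limsup a_h(1)>3$. Take a limit next to a vertex of degree $5$. We obtain a triangulation of the plane whose sites are the circumcenters, and $Lc=0$. The proof of Lemma \ref{poly}, applied to means, shows that the barycenters $b$ are polyharmonic. By Lemma \ref{liou}, $c-b$ is constant. Let $f$ be the piecewise linear interpolant of $|\xi|^2/2$, minus $|\xi|^2/2$. It is bounded and continuous, and $\int_T\nabla f=|T|(c_T-b_T)$. Summing over the triangles in a large disc shows that the constant is zero. So every triangle is equilateral and every vertex has degree $6$. This is a contradiction, so $\hat\alpha\le3+o(1)$.
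\end{proof}

\section{Conclusion and Future Work}
One local Laplacian can represent the point measurements of every Whittle-Mat\'ern field exactly when the manifold is integral affine. Elsewhere, and in particular on the sphere, a bounded range of smoothness can still be represented on any quasi-uniform sites. The stencil radius must grow linearly with that range.

The results concern noiseless measurements on the mesh itself, diagonal masses, and the full likelihood with $(\kappa,\sigma)$ in a compact set. They do not restrict estimators that keep only a few low modes, such as the one suggested in \cite{Nam}. Nor do they restrict multilevel representations \cite{SSO,HHKS}, which are not local schemes.

Three questions remain. We have not classified universal schemes for cell means. We do not claim that the bounds in Theorem \ref{dec}(d) are sharp. Lastly, the construction in Theorem \ref{price}(b) uses integrals of the wave kernel and has large constants, and we have not tested it numerically.

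\section{Credits}\label{s8}
The questions of universality and exact measurement come from \cite{Nam}; no result of that paper is used in the proofs. The balance between quadratic form and determinant in (\ref{lik}) follows \cite{Kar,KKM}. Lemma \ref{wt} is the exponential weight method of \cite{Dav}. The rescaling in Lemma \ref{liou} is in the manner of \cite{AL}. Recovering a sparse measure from its moments is Prony's method; see \cite{KPRO}. The lattice scheme uses the decomposition of \cite{MW} and the regularity argument for difference equations of \cite{TW}. Positive quadrature at scattered sites is developed in \cite{MNW}, and stabilizing by terms that vanish on polynomials is the device of virtual elements \cite{VEM}. The averaging identity for circumcenters in \S\ref{s6} is related to the circumcenter of mass \cite{TT}.

\end{document}
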